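# Nearly tight bounds under ETH for minimum congruent disk cover in a bounded square

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ disks of radius $r$ and $m$ points in a square of side $Lr$, we ask for the fewest disks that cover the points. The approximation scheme of Liao and Hu solves this local problem, for integer points, by enumeration in $n^{O(r^2L^2)}$ time. Assuming the exponential time hypothesis (ETH), we show that the best exponent independent of $r$ is $L^{3/2}$, up to a factor of $\log^2L$. With $N=n+m$, no exact algorithm runs in $f(L)(N+r)^{o(L^{3/2}/\log^2L)}$ time, even on unweighted integer instances, while the weighted problem can be solved exactly in $N^{O(L^{3/2})}$ time. For incongruent disks, ETH excludes polynomial time even when every disk is arbitrarily close to one of three fixed unit disks.

**Keywords** Minimum disk cover · Exponential time hypothesis · Treewidth · Exact algorithm

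## 1 Introduction

Let $\mathcal P$ be a set of $m$ points and $\mathcal D$ a set of $n$ closed disks in the plane, and put $N=n+m$. The *minimum disk cover* problem asks for a smallest subset of $\mathcal D$ whose union contains $\mathcal P$. An instance has *extent* $L$ if its points lie in a square of side $Lr$, where $r$ is the largest radius. In a wireless network, $L$ is the size of the service area measured in transmission ranges.

Liao and Hu (2010) give an approximation scheme for integer points and constant $r$. It grows neighborhoods around points and covers each one optimally, spending $n^{O(r^2L^2)}$ time on a neighborhood of extent $L$. This step dominates the running time. We ask whether $r$ can be removed from its exponent, and how small the exponent can then be.

Planar separators suggest the exponent $O(L)$, the square root of the area. We show that this is impossible under ETH and that the correct power of $L$ is $3/2$.

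### 1.1 Related work

Minimum disk cover has an $N^{O(1/\epsilon^2)}$ time approximation scheme (Mustafa and Ray 2010). For weighted congruent disks, Li and Jin (2015) obtain $N^{O(1/\epsilon^9)}$ time. They also reduce to bounded extent, but solve that case only approximately.

Exact algorithms are known for points in a strip with all centers outside it (Ambühl et al. 2006), and for unit squares in a bounded box (Chan and Hu 2015). When centers may lie inside the strip, the disk problem is NP-hard however thin the strip is (Fraser and López-Ortiz 2017).

A cover by $k$ disks can be found in $N^{O(\sqrt k)}$ time, and this is optimal under ETH (see Marx and Pilipczuk 2015). Lower bounds of this kind follow the grid tiling method of Marx (2007). They place $k\times k$ gadgets in extent $\Theta(k)$, so they exclude only exponents $o(L)$. We know of no published lower bound that is superlinear in $L$.

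### 1.2 Summary of results

Our main result is that, under ETH, minimum congruent disk cover has no exact $f(L)(N+r)^{o(L^{3/2}/\log^2L)}$ time algorithm on integer instances (Theorem 6). Here $r$ is part of the input. The proof constructs unit disks in an $L\times L$ square whose adjacencies along the boundary of their union form a planar graph of treewidth $\Omega(L^{3/2}/\log^2L)$ (Theorem 4).

An $N^{O(L^{3/2})}$ time exact algorithm nearly matches this bound. It allows weights and needs no lattice or density assumption (Theorem 13). Congruence is essential: under ETH, nearly congruent disks admit no polynomial time exact algorithm even at constant extent (Theorem 7).

Several ingredients have precedents. Staggered segments along curves appear in a construction of Dumitrescu and Tóth (2023) on geodesic diameters, and our layout orders triangles as the Sierpiński curve does. The algorithm uses the Voronoi diagram of an optimal solution, as do Marx and Pilipczuk (2015), and dynamic programming over polygons, as do Adamaszek and Wiese (2013).

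### 1.3 Paper organization

Section 2 fixes terminology. The lower bounds are proved in Sect. 3 and the algorithm is given in Sect. 4. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations and definitions

Two disks of a finite family are *linked* if neither contains the other and their boundaries share a point that lies in no third disk. Such a point is a *link point*. The *link graph* has a vertex at each center and an edge for each linked pair. For congruent disks, a link point has exactly two nearest centers. The link graph is then a subgraph of the Delaunay graph, so it is planar.

In *grid tiling*, sets $S_{ij}\subseteq\{1,\dots,q\}^2$ are given for $1\le i,j\le k$. One must choose $s_{ij}\in S_{ij}$ so that $s_{ij},s_{i+1,j}$ agree in the first coordinate and $s_{ij},s_{i,j+1}$ agree in the second. Throughout, $f$ denotes a computable function. We use three known facts.

- **(F1)** Under ETH, grid tiling has no $f(k)q^{o(k)}$ time algorithm (Marx 2007; Cygan et al. 2015, Chap. 14).
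- **(F2)** A planar graph of treewidth $w$ has an $\Omega(w)\times\Omega(w)$ grid minor (Robertson et al. 1994).
- **(F3)** In a graph of treewidth $w$, any family of pairwise intersecting connected subgraphs can be hit by $w+1$ vertices (Seymour and Thomas 1993).

### 2.2 Problem formulation

All instances are feasible, have rational data, and have extent $L\ge2$.

**Minimum congruent disk cover problem:** All disks have radius $r$, and the number of chosen disks is minimized.

**Minimum incongruent disk cover problem:** The objective is the same, but the radii may differ.

**Minimum weight congruent disk cover problem:** All disks have radius $r$ and positive weights, and the total weight $w(\cdot)$ of the chosen disks is minimized.

## 3 The lower bounds

The idea is that an $\ell\times\ell$ grid of linked disks can be squeezed onto a segment of length $\ell$. Overlapping segments of this kind carry $\Omega(\ell)$ disjoint paths along any curve of curvature $O(\ell^{-2})$, within constant width. We lay out a large planar mesh with such curves and then encode grid tiling in it.

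### 3.1 The main construction

**Observation 1** *Let $u,u'$ be linearly independent unit vectors of a strictly convex norm. Among the unit balls centered at $2\mathbb Zu+2\mathbb Zu'$, two whose centers differ by $2u$ or $2u'$ touch at a point that lies in no third ball.*

Indeed, the vector from the touching point to any center is $\alpha u+\beta u'$ with integers $\alpha,\beta$ of odd sum. If $\alpha\beta\ne0$, its norm exceeds $\big||\alpha|-|\beta|\big|\ge1$. If $\alpha\beta=0$, its norm is at least $3$, except for the two given centers.

**Lemma 2** *Consider segments in a square of side $L$ whose lengths and mutual distances are at least $100$. There is a family of unit disks in a square of side $L+O(1)$ whose link graph has the following properties.*

*(a) A segment of length $\lambda$ has $\lceil\lambda\rceil$ disjoint paths, called lanes, each at Hausdorff distance $O(1)$ from it. Their vertices also contain $\Omega(\lambda)$ disjoint paths, called rungs, each meeting every lane.*

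*(b) Any two vertices at distance $\delta$ are joined by a path that stays within distance $\delta+O(1)$ of them.*

*Proof* Give a segment the coordinates $[0,\lambda]\times\{0\}$. Place centers at
$$(2i\cos\vartheta,\ 2j\sin\vartheta),\qquad 0\le i\le\lambda/2,\quad 0\le j<2\lceil\lambda\rceil,\quad i\equiv j \pmod 2,$$
with $\vartheta>0$ so small that all heights are below $0.01$. By Observation 1, disk $(i,j)$ is linked to $(i+1,j\pm1)$. Pairs of consecutive rows give the lanes, and pairs of consecutive columns give the rungs.

Enlarge the square by $100$ on each side. Add *background* disks at all points of $2\mathbb Z^2$ in it that are at distance at least $10$ from every segment.

Above every tenth column, place a disk vertically tangent to the top disk of the column. Slide a copy of it upward until it first touches a background disk, which happens at a height between $8$ and $12$. Fill the gap between the two with equally spaced centers at most $2$ apart. Build a similar chain below the column. Consecutive disks of a chain are linked, and both end contacts are links. No earlier link is destroyed, because chains are far apart, stay away from the link points of the lanes, and do not overlap background disks. This proves (a).

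Every vertex reaches the background by a path of bounded diameter. Distance from a segment is a convex function with unit gradient, so some lattice step increases it by at least $\sqrt2$. The path can therefore be continued to distance $15$ from all segments. Any curve keeping that distance can be followed, within distance $3$, by background vertices.

For (b), follow the straight line between the two vertices. Where it enters the $15$-neighborhood of a segment, follow the boundary of that neighborhood instead, crossing the segment through the nearest pair of chains if necessary. □

A *rail of capacity* $\ell\ge1$ is a simple $C^1$, piecewise $C^2$ arc of length at least $\ell$ and curvature $O(\ell^{-2})$. A system of rails is *separated* if any two of its points at distance $\delta<\delta_0$ are joined by a subarc of a single rail, of length $O(\delta)$. Here $\delta_0$ and all implied constants are absolute.

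Suppose that a rail of capacity $\ell$ ends in a straight piece of length at least $\ell$ and absolute slope at most $1$. To *fork* it, start two new rails with copies of this piece translated vertically by $+1$ and $-1$. They are *adjacent* to the old rail. Unless stated otherwise, they have capacity $\ell/2$.

**Lemma 3** *Let $b,\ell\ge1$ be powers of two. Two bundles arrive at a vertical line from the left, each consisting of $b^2$ horizontal rails of capacity $\ell$ at spacing $4$. For a suitable gap of size $O(b^2\log 2\ell)$ between the bundles, they extend to a separated system in which, for every $i$, the $i$-th lowest and the $i$-th highest rail are roots of two complete binary trees of forks with the same leaves. The extension has width $O(b\ell+b^2)$ and lies between the heights of the two outermost rails.*

*Proof* Put $s=\min(b,\ell)$ and $\mu=\ell/s$. Continue the lower bundle by vertical translates of the parabola $y=x^2/(2\ell^2)$, $0\le x\le s\ell$. Then prolong its rails straight to a common horizontal line, two units above the highest end. The following invariant now holds: the rails end on a horizontal line, with $dx/dy=\mu$, horizontal spacing $4\mu$ and capacity $\mu s$.

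While $\mu>1$, repeat these steps.

1. Prolong the rails through height $s+2$, and fork them along the last part of height $s$.
2. Prolong the new rails to a common horizontal line, using height $O(1)$. Their horizontal spacing is $2\mu$.
3. Continue them by horizontal translates of a parabola of height $s^2$ on which $dx/dy$ falls linearly from $\mu$ to $\mu/2$.

The curvature in step 3 is at most
$$\frac{\mu/(2s^2)}{(\mu/2)^3}=\Big(\frac{\mu s}{2}\Big)^{-2},$$
as the new capacity requires. The invariant is restored with $\mu/2$ in place of $\mu$.

When $\mu=1$, use one more parabola of height $s^2$ to bring $dx/dy$ to $0$. Its curvature is at most $s^{-2}$. Reflect the whole picture in the final horizontal line to obtain the upper half.

The rails are separated. Initially they have slope at most $1$ and vertical spacing $4$. Afterwards their horizontal distances are $\Omega(\mu)$ while $|dx/dy|=O(\mu)$, for the current $\mu\ge1$.

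The initial part has height $O(b^2)$ and width $O(s\ell+b^2\ell/s)=O(b\ell+b^2)$. Each of the $O(\log2\ell)$ rounds has height $O(s^2)$ and width $O(\mu s^2)$. These widths sum to $O(s\ell)$. □

The layout uses the following parameters, for large $L$.

- $a$: a power of two of order $L/\log^{3/2}L$
- $J$: an integer with $2^J$ of order $L/\log L$
- $h$: a sufficiently large constant multiple of $\log L$
- $b_j=2^{\lfloor j/2\rfloor}$ and $\ell_j=a/b_j\ge1$, for $0\le j\le J$

A *triangle of level* $j$ is an isosceles right triangle cut into $2^j$ *tiles* by $j$ rounds of bisection along the altitude to the hypotenuse. The tiles meet side to side. Each leg consists of $b_j$ tile sides, and the hypotenuse of at most $2b_j$.

For such a triangle, with acute vertices $A$ and $B$, we build a *block*. This is a separated rail system in a rectangle of height $2^jh$, with three properties.

1. Every tile has a *hub*, which is a rail of capacity $a$. For each of its sides it has a complete binary tree of forks. The root has capacity $a$ and is the hub or is adjacent to it.
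2. The two trees of an interior side have the same leaves. Otherwise no two trees share a rail.
3. The tree of a boundary side has $b_j$ leaves. They end horizontally on the left edge of the rectangle for the hypotenuse, and on the right edge for the legs. These ends are at least $4$ from each other and from the corners. From bottom to top, they follow the order of the sides from $A$ to $B$.

In a rectangle of height $H=O(2^jh)$, we can *shift* horizontal ends of capacity $\Theta(\ell_j)$ to any other heights in the same order, provided both spacings are at least $2$. Put $W=a\sqrt h+H$, and move height $y$ to height $y'$ along the graph of
$$y+(y'-y)\big(3(x/W)^2-2(x/W)^3\big),\qquad 0\le x\le W.$$
Slopes are bounded, vertical spacings stay at least $2$, and the curvature is $O(H/W^2)=O(2^j/a^2)=O(\ell_j^{-2})$.

At level $0$, the hub is a horizontal segment whose left end serves the hypotenuse. Fork its right end into two rails, keeping capacity $a$, and shift them to spacing $4$.

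Now let $ABC$ have level $j+1$, and let $M$ be the midpoint of its hypotenuse $AB$. Its halves have hypotenuses $AC$ and $CB$. Stack the block of the second half on that of the first. From bottom to top, the ends belong to
$$AC,\ CB\ \text{ on the left},\qquad AM,\ MC,\ CM,\ MB\ \text{ on the right}.$$
Each group on the right has $b_j^2$ rails of capacity $\ell_j$. Shift the two middle groups into the position required by Lemma 3, with the other two groups at least $4$ below and above them. There is room for this by the choice of $h$.

Apply Lemma 3, and let the outer groups pass horizontally. The middle groups list the sides on the altitude in opposite orders, so only rails of the same side are joined. If $b_{j+1}=2b_j$, prolong and fork all remaining ends, and shift them to restore property 3. Finally, exchange left and right. This is a block for $ABC$.

The step adds width $O(a\sqrt h+2^jh)$. Hence the block of level $J$ has height $O(L)$ and width $O(Ja\sqrt h+2^Jh)=O(L)$.

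We next replace the rails by segments. Fix a small constant $\beta>0$. Divide a rail of capacity $\ell$ into equal arcs of length between $\beta\ell$ and $2\beta\ell$. Its $i$-th *brick* is the chord spanning arcs $i$ and $i+1$, translated along its left normal by $(i\bmod3)\beta^{3/2}$.

Over four consecutive arcs, the rail deviates from a line by $O(\beta^2)$ in position and $O(\beta)$ in direction. So bricks whose indices differ by $1$ or $2$ are at least $\beta^{3/2}/2$ apart. Any other two bricks lie within $O(\beta^{3/2})$ of portions of rails that are $\Omega(\beta)$ apart. After scaling by a constant, Lemma 2 therefore applies to the bricks. Let $G$ be the resulting link graph.

Say that two bricks of capacity $\Theta(\ell)$ *overlap* if one has a subsegment of length $\Omega(\ell)$ within distance $O(1)$ of the other. Consecutive bricks of a rail overlap, and adjacent rails have a pair of overlapping bricks. Fix one brick on each hub. For each interior tile side $e$, form a random connected subgraph $R_e$ of $G$ as follows.

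1. Choose a uniformly random leaf of its two trees. This gives a sequence of adjacent rails between the two hubs, and hence a sequence of distinct, consecutively overlapping bricks between the two fixed bricks.
2. Choose a uniformly random lane in each of these bricks.
3. Choose a uniformly random point in each overlap. By Lemma 2(b), join the two lanes within distance $O(1)$ of that point.

A brick of capacity $\ell$ can be used by at most three sides, each with probability at most $\ell/a$. Given that it is used, a fixed vertex lies on its chosen lane, or near one of its chosen points, with probability $O(1/\ell)$. Only $O(1)$ bricks are near any vertex $v$. Thus
$$\sum_e\Pr[v\in R_e]=O(1/a).\tag{1}$$

Fix a square in the interior of the level $J$ triangle, with side a constant fraction of a leg. Independently choose a uniformly random point in it, and draw the *cross* through this point that spans the square parallel to its sides. We discard the null event that the cross contains a tile vertex. Let $R$ be the union of the subgraphs $R_e$ over all sides met by the cross, together with a random rung in the fixed brick of every tile met.

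The rungs make $R$ connected. Any two crosses meet a common tile, where the rung of one outcome meets a lane of the other. So all outcomes of $R$ pairwise intersect. A given tile is met with probability $O(2^{-J/2})$, and hence (1) gives $\Pr[v\in R]=O(2^{-J/2}/a)$ for every $v$. A set that hits all outcomes must therefore have size
$$\Omega(a\,2^{J/2})=\Omega(L^{3/2}/\log^2L).$$
Applying (F3) and dividing $L$ by a constant, we obtain the following theorem.

**Theorem 4** *For all large $L$, an $L\times L$ square contains a family of unit disks whose link graph has treewidth $\Omega(L^{3/2}/\log^2L)$.*

### 3.2 The reduction

Call a family *generic* if its data are rational and no two of its circles are tangent. Increasing all radii by the same small amount turns tangent links into crossing links, and crossing links survive small perturbations. So any family can be made generic by an arbitrarily small change that keeps all links and keeps equal radii equal.

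**Lemma 5** *There is a constant $\kappa$ with the following property. Let $\mathcal U$ be a generic family whose link graph has a $\kappa k\times\kappa k$ grid minor, and let $\eta>0$ be rational. Grid tiling with parameters $k,q$ reduces to minimum disk cover with translates of disks of $\mathcal U$ by vectors shorter than $\eta$. The running time and a common denominator of all data are at most $f(\mathcal U,\eta)q^{O(1)}$.*

*Proof* Take a directed $8$-cycle for every position $(i,j)$. Join the cycles of neighboring positions by two oppositely directed *connectors*, so that the resulting graph $H$ is planar and has maximum degree $3$.

For a link $e$ at a disk $v$, let $u_{v,e}$ be the outward unit normal of $v$ at a fixed link point $x_e$. Different links at $v$ have different normals. We first find a subdivision of $H$ in the link graph such that, at each vertex of degree $3$, the line spanned by the connector's normal strictly separates the other two normals.

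Among any three distinct unit vectors, one separates the others in this sense. Take the middle one if they lie in a closed halfplane, and any one otherwise. To make it the connector's normal, replace each degree $3$ vertex of $H$ by a gadget. The gadget has a vertex $v$, two hexagons $x_0y_0x_1y_1x_2y_2$ and $x'_0y'_0x'_1y'_1x'_2y'_2$, and the edges $vx_i$ and $y_ix'_i$. The three original edges are attached at the vertices $y'_i$.

The new graph consists of planar pieces of constant size in a $k\times k$ array, so it is a minor of an $O(k)\times O(k)$ grid. Its maximum degree is $3$, so the link graph contains a subdivision of it. In a gadget, each hexagon can rotate three disjoint paths by zero or one step. The three edges at $v$ can thus be led to the original edges in any cyclic rotation. We choose the rotation that sends the separating normal to the connector, and discard all unused disks.

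Next we define a constraint problem on this subdivision. A vertex on cycle $(i,j)$ takes a value $t\in\{1,\dots,|S_{ij}|\}$, and an inner vertex of a connector takes a value $t\in\{1,\dots,q\}$. A vertex *shows* $t$ on each incident edge, with one exception: on a connector, a cycle vertex shows the relevant coordinate $g(t)$ of the $t$-th pair of $S_{ij}$. On every edge, the tail must show at least as much as the head. This forces equal values around each cycle and equal coordinates across each pair of connectors. The constraints are therefore equivalent to the grid tiling instance.

Assign a displacement $\xi_v(t)$ to each value. At a vertex of degree $2$, with incoming normal $u_1$ and outgoing normal $u_2$, put $\xi_v(t)=t(u_2-u_1)$. At a vertex of degree $3$, let $u_1,u_2$ be the normals on the cycle and $u_3$ the normal on the connector. Choose $z\perp u_3$ with $\langle z,u_2\rangle\ge q$ and $\langle z,u_1\rangle\le-q$, and put
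$$\xi_v(t)=tz\pm g(t)u_3,$$
with the plus sign if the connector is outgoing. In all cases, $\langle\xi_v(t),u_{v,e}\rangle$ is a function of the number shown on $e$. It is strictly increasing if $v$ is the tail and strictly decreasing if $v$ is the head.

The disks of our instance are the translates of each $v$ by the vectors $\tau\xi_v(t)$, for a small $\tau>0$. For each $v$, include a point interior to $v$ and outside all other disks of $\mathcal U$. Such a point exists near any of its link points. It forces some translate of $v$ into the cover.

For each edge $e=vv'$ and each $\nu\in\{1,\dots,q^2\}$, choose thresholds $\alpha,\alpha'$, away from the attained values, such that
$$\langle\xi_v,u_{v,e}\rangle>\alpha\iff v\text{ shows at least }\nu,\qquad
\langle\xi_{v'},u_{v',e}\rangle>\alpha'\iff v'\text{ shows less than }\nu.$$
The two normals are independent, so some $\zeta$ satisfies $\langle\zeta,u_{v,e}\rangle=\alpha$ and $\langle\zeta,u_{v',e}\rangle=\alpha'$. Include the point $x_e+\tau\zeta$. If $v$ has radius $r_v$, the squared distance from this point to the displaced center is
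$$r_v^2+2\tau r_v\big(\alpha-\langle\xi_v,u_{v,e}\rangle\big)+\tau^2|\zeta-\xi_v|^2.$$
For small $\tau$, the point is thus covered exactly when $v$ shows at least $\nu$ or $v'$ shows less than $\nu$. Taken over all $\nu$, this is the constraint on $e$. Hence a cover with one disk per vertex exists if and only if the grid tiling instance is solvable.

All vectors above have length at most $f(\mathcal U)q^{O(1)}$, and all threshold gaps can be taken at least $1/f(\mathcal U)$. So $\tau$ and all margins can be taken at least $1/(f(\mathcal U,\eta)q^{O(1)})$. Rounding to a grid of comparable fineness completes the proof. □

Given $k$, take $L=\Theta(k^{2/3}\log^{4/3}k)$, so that $L^{3/2}/\log^2L=\Theta(k)$. By Theorem 4 and (F2), some generic congruent family of extent $L$ satisfies the hypothesis of Lemma 5. Exhaustive search finds one in time depending only on $k$. Apply the lemma and clear denominators. The instance has extent $O(L)$, and $N+r\le f(k)q^{O(1)}$. Together with (F1), this proves our main theorem.

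**Theorem 6** *Under ETH, minimum congruent disk cover cannot be solved exactly in $f(L)(N+r)^{o(L^{3/2}/\log^2L)}$ time for any computable $f$, even when $r$ and all coordinates of points and centers are integers.*

### 3.3 Extension to incongruent disks

With unequal radii, an arbitrarily large grid can be wound around a bounded annulus. For $0<\omega<\pi/2$, let
$$K_\omega=\{x+\mathrm iy:\ |y|<\pi/2,\ \cos\omega\cosh x\le\cos y\}.$$
The function $\log\cosh x-\log\cos y$ is even and strictly convex, so $K_\omega$ is the unit ball of a strictly convex norm. In this norm, $\|\pi\mathrm i\|=\pi/\omega$. The exponential map sends $K_\omega$ onto the disk with center $1/\cos\omega$ and radius $\tan\omega$. It therefore sends every translate of $K_\omega$ onto a disk.

Fix an integer $T\ge2$, and take $\omega$ slightly below $\pi/3$. By the intermediate value theorem, some unit vector $u'$ has $\|\pi\mathrm i+Tu'\|=T+3$. So there are unit vectors with
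$$(T+3)u-Tu'=\pi\mathrm i.$$
They are independent because $3<\pi/\omega<2T+3$. Consider the disks
$$\exp(K_\omega+2ju+2lu'),\qquad 0\le j,l<T.$$
The lattice $2\mathbb Zu+2\mathbb Zu'$ contains the period $2\pi\mathrm i$, and the $T^2$ lattice points used are distinct modulo this period. By Observation 1, the link graph of these disks contains the $T\times T$ grid.

As $\omega\to\pi/3$, the triangle inequality for $\pi\mathrm i+Tu'$ becomes an equality. Strict convexity forces $u,u'\to\pi\mathrm i/3$. Every disk then tends to one of the three mutually tangent disks of radius $\sqrt3$ centered at $2e^{2\pi\mathrm ij/3}$, $j=0,1,2$.

Take $T=\kappa k$, rescale, and apply Lemma 5 to a generic such family, again found by exhaustive search. A polynomial time algorithm would now contradict (F1), which gives the next theorem.

**Theorem 7** *Under ETH, for every $\eta>0$, minimum incongruent disk cover has no polynomial time exact algorithm, even when each disk is within Hausdorff distance $\eta$ of one of three fixed, mutually tangent unit disks.*

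## 4 The algorithm

We show that an optimal cover can be cut recursively by polygons with $O(L^{3/2})$ sides. First remove empty disks, and keep only the cheapest of any identical disks. Enlarge the radius slightly and perturb the points, without changing any incidence, so that no three points are collinear and no point lies on a circle or on the bisector of two centers. Scale the radius to $1$. Let $Q$ be a square of side $O(L)$ containing all disks in its interior.

### 4.1 Short separating paths

In this subsection, $C$ is the set of centers of an inclusion-minimal cover of some subset $P\subseteq\mathcal P$. We add three distant auxiliary centers whose convex hull contains $Q$. The notation is as follows.

- $D(c)$, $V(c)$: the unit disk and the closed Voronoi cell of a center $c$
- $d(z)$, $C(z)$: the distance from $z$ to its nearest centers, and the set of those centers
- $p_c$: a fixed *private point* of $c\in C$, that is, a point of $P$ covered by $D(c)$ alone
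- the *thread* of $p\in P$: the segment $pp_c$, where $c$ is the center nearest to $p$

A thread lies in the interiors of both $V(c)$ and $D(c)$. For $Z\subseteq C$, call a set *$Z$-free* if every point of $P$ whose thread meets the set is covered by a disk centered in $Z$.

A *move* with *label* $Z$, where $|Z|\le2$, is a $Z$-free segment each point of which can be joined to each $p_c$, $c\in Z$, by two $Z$-free segments. Subsegments of moves are moves. A segment in $V(c)$ is a move with label $\{c\}$, and a segment on which $d\ge1$ is a move with empty label. Auxiliary centers cover nothing and are dropped from labels.

**Lemma 8** *Let $y\in V(c)\cap V(c')$.*

*(a) If $x\in V(c)$, $x'\in V(c')$ and the triangle $yxx'$ lies in $D(c)\cup D(c')$, then every segment in this triangle is a move.*

*(b) Every point of the triangle $\Delta=ycc'$ is within four moves of $y$.*

*Proof* (a) A thread of any other center misses $yx$ and $yx'$. If it meets the triangle, it therefore has an endpoint there. That endpoint is covered by $D(c)\cup D(c')$, so it is not the private one. Hence the triangle is $\{c,c'\}$-free. Both private points are reached through $y$.

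(b) If $d(y)\le1$, then $\Delta\subseteq D(c)\cup D(c')$ and (a) applies. A degenerate $\Delta$ lies in the two cells. Otherwise, put $cc'$ on the vertical axis with $y$ to its right.

The sides $[c,y)$ and $[c',y)$ are interior to their cells, and $\Delta$ contains no third center. If $z\in\Delta\setminus\{y\}$ has a nearest center $c''\ne c,c'$, the segment $zc''$ must therefore leave $\Delta$ through the base $cc'$. So all centers in $C(z)$ have abscissa at most $0$, and $d$ is nondecreasing from left to right in $\Delta$. A point of $\Delta$ with $d\ge1$ thus reaches a side by one horizontal move, and reaches $y$ by a second move.

Now let $z$ be interior to $\Delta$, with $d(z)<1$. We use the interpolation behind the mixed complex of Edelsbrunner (1999). For $0\le t<1$, let $y_t$ minimize the strongly convex function
$$x\mapsto|x-z|^2-t\,d(x)^2=\max_{c''}\big(|x-z|^2-t|x-c''|^2\big).$$
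The minimizer is continuous in $t$ and is characterized by
$$z\in(1-t)y_t+t\operatorname{conv}C(y_t).\tag{2}$$
Thus $y_0=z$, and $y_t=y$ for some $t<1$. Before reaching $y$, the path cannot meet $\partial\Delta$. By (2), meeting a side would put $z$ on that side, and meeting the base would give $z$ abscissa at most $0$.

Hence $d(y_t)=1$ for some $y_t\in\Delta$. By (2), $z$ lies in a triangle spanned by $y_t$ and at most two of its nearest centers. So $z$ is one move from $y_t$ and within three moves of $y$. Finally, every boundary point of $\Delta$ shares a cell with an interior point. □

A *stick* is a segment of length $1/4$ contained in one cell. If $|p_c-c|=s$, then $V(c)$ contains a segment of length $(1+s)/2\ge1/2$ from $c$ through $p_c$. Auxiliary cells are unbounded. So every point of a cell is an endpoint of a stick in that cell. Angles below are angles between lines.

**Lemma 9** *Let $U$ be a connected union of cells, and suppose that these cells contain two sticks at angle at least $\pi/6$. The points within four moves of $U$ have area $\Omega(1)$.*

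*Proof* For each pair $e$ of intersecting cells $V(c),V(c')$ of $U$, possibly equal, let $\phi_e>0$ be the supremum of the angles between any two sticks of these cells. We first find a triangle $yxz$ within four moves of $U$ such that $yx$ is a stick of one of the two cells, $|yz|=1/8$, and the angle $\psi$ between these sides is at least $\phi_e/7$.

Take $y\in V(c)\cap V(c')$ and a stick from $y$ in each cell, pointing at the centers if $d(y)\ge1/4$. Lemma 8 applies to the triangle they span: use (b) if $d(y)\ge1/4$ and (a) otherwise. If their angle is at least $\phi_e/7$, we are done. If not, two sticks of a single cell make an angle of at least $2\phi_e/7$. Choose an endpoint of each, at least $1/8$ apart. The segment joining them makes an angle of at least $\phi_e/7$ with one of the two sticks. This gives the required triangle inside that cell.

The triangle contains the parallelogram
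$$\Pi_e=\Big\{y+\alpha(x-y)+\beta(z-y):\ \tfrac38\le\alpha\le\tfrac58,\ \ 0\le\beta\le\tfrac{\phi_e}{28\psi}\Big\}.$$
It has area $\Omega(\phi_e)$ and lies within distance $\phi_e$ of the middle half of $yx$. Let $I_e$ be the closed arc of directions within $26\phi_e$ of the direction of $yx$.

Suppose that $\Pi_e$ meets $\Pi_{e'}$, and let $\theta$ be the angle between their sticks. If the sticks lie in the same cell, then $\theta\le\phi_e$. Otherwise they do not cross, although their middle halves come within $\phi_e+\phi_{e'}$ of each other. This forces $\sin\theta\le16(\phi_e+\phi_{e'})$. In either case $I_e$ meets $I_{e'}$.

Each $I_e$ contains all stick directions of its two cells. So the union of the arcs is connected and has length at least $\pi/6$. By Vitali's covering lemma, some pairwise disjoint arcs have total length at least $\pi/18$. Their parallelograms are disjoint and have total area $\Omega(1)$. □

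**Lemma 10** *There is an integer $T=\Theta(L)$, $T\ge3$, such that, if the set of points within $T$ moves of a point $z$ is contained in $Q$, then its area is at least $L$.*

*Proof* Let $\delta(\cdot)$ be the least number of moves from $z$. For $t\le T-25$, let $B_t$ be the union of the cells containing a point with $\delta\le t$. It is a connected compact polygonal subset of $Q$, and $\delta=t+1$ on its boundary. Its outer boundary $\Gamma_t$ is connected.

Let $u$ be $(1,0)$ or $(0,1)$, and let $x\in\Gamma_t$ be extreme in $B_t$ in direction $u$. The point $x$ lies in a Delaunay face $\operatorname{conv}C(y)$. By Lemma 8(b), four moves lead from $x$ to $y$. A fifth leads to a center $c\in C(y)$ with $\langle c-x,u\rangle\ge0$. This center lies in $Q$, so it is not auxiliary.

If the segment from $c$ to $c+u/2$ is $\{c\}$-free, it is a move. Otherwise, consider its first point on the thread of a point outside $D(c)$. That point is interior to the cell of the thread, so a move stopping just short of it enters this cell. Both ends of the thread lie outside $D(c)$, so the thread extends at least $1/2$ in both directions. If its angle with $u$ is at most $\pi/3$, one more move gains $1/4$ in direction $u$.

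Thus, within seven moves of $x$, we either *advance* by $1/4$ beyond $B_t$ in direction $u$, or reach a cell with a stick at angle more than $\pi/3$ to $u$.

If we advance in neither direction, the two sticks make an angle of at least $\pi/6$. Apply Lemma 9 to the cells that meet $\Gamma_t$ or one of the two paths. It shows that the layer $|\delta-t-1|\le12$ has area $\Omega(1)$.

Now take $t=0,25,50,\dots$. The layers are disjoint, and only $O(L)$ advances fit into $Q$. The total area is therefore at least $L$ when $T$ is a large enough multiple of $L$. □

**Lemma 11** *If the boundary of a simple polygon $\Phi\subseteq Q$ is divided into four arcs, then some two opposite arcs are joined in $\Phi$ by a path of $O(L^{3/2})$ moves.*

*Proof* Suppose that both connections need at least $M$ moves. Let $g_1,g_2$ be the least numbers of moves in $\Phi$ from two consecutive arcs. Triangulate $\Phi$ so that every triangle lies in a cell and the ends of the arcs are vertices. The linear interpolants $\tilde g_i$ satisfy $|\tilde g_i-g_i|\le1$.

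By the Poincaré–Miranda theorem, $(\tilde g_1,\tilde g_2)$ takes every value in $[0,M]^2$. Choose points with values $(3Ti,3Tj)$ for $1\le i,j\le M/(3T)-1$. They are more than $T$ moves from $\partial\Phi$, and more than $2T$ moves from one another in $\Phi$. Their balls of radius $T$ are thus disjoint subsets of $Q$, each of area at least $L$ by Lemma 10. There are at most $O(L)$ such balls, so $M=O(T\sqrt L)=O(L^{3/2})$. □

### 4.2 The main algorithm

Fix an optimal cover of $\mathcal P$, with centers $C$, private points and threads. A *piece* is a simple polygon $\Phi\subseteq Q$ with no point of $\mathcal P$ on its boundary, each side of which is labeled with at most two centers of $C$. We require that, if the thread of a point $p\in\mathcal P\cap\Phi$ meets $\partial\Phi$, then the first such point, seen from $p$, lies on a side whose label covers $p$.

Let $C_\Phi$ be the set of centers whose private points lie in $\Phi$. Let $X_\Phi$ be the set of points of $\mathcal P\cap\Phi$ covered by no label. If $C_\Phi$ is empty, then so is $X_\Phi$.

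**Lemma 12** *There is $K=O(L^{3/2})$ with the following property. For every piece $\Phi$ with $k\le K$ sides and $C_\Phi\ne\emptyset$, there are a set $S$ of at most $K$ centers and one or two pieces $\Phi_i$, with at most $K$ sides each, such that:*

1. *$S$ and the sets $C_{\Phi_i}$ are disjoint subsets of $C_\Phi$;*
2. *$S$ covers $X_\Phi\setminus\bigcup_iX_{\Phi_i}$;*
3. *each $\Phi_i$ has $|C_{\Phi_i}|<|C_\Phi|$ or fewer sides than $\Phi$.*

*Proof* Call a point of $\mathcal P\cap\Phi$ *live* if its thread misses $\partial\Phi$. For any other point of $\mathcal P\cap\Phi$, its *tail* is the part of its thread up to the first boundary point. Threads meet only at private points, so the tails are disjoint from each other and from the live threads.

The set $C_\Phi$ is a minimal cover of the live points and gives them the same threads. In this proof, freeness and moves refer to this smaller instance. In particular, all new labels lie in $C_\Phi$.

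Remove a thin collar along $\partial\Phi$ and the tails. This leaves a simple polygon $\Phi^*$ with all live threads in its interior. Every point of $\partial\Phi^*$ is joined to the corresponding part of $\partial\Phi$ by $O(1)$ segments in the collar that avoid the tails. These segments get empty labels.

Suppose that $k>K/2$. Divide $\partial\Phi$ into four arcs of at least $\lfloor k/4\rfloor$ sides, and divide $\partial\Phi^*$ correspondingly. Lemma 11 gives a path in $\Phi^*$, which we make simple by shortcutting. Extend it through the collar to a cut of $\Phi$ between opposite arcs. Let $S$ be the union of its labels.

For each $c\in S$ in turn, draw a slit from $p_c$ toward the cut, along the two free segments provided by the definition of a move. These segments take the label of that move. If the slit reaches $\partial\Phi^*$, divert it through the collar. Stop it at its first contact with $\partial\Phi$ or with anything already drawn. The cut and the slits have $O(L^{3/2})$ segments, avoid the tails, and leave two simply connected regions.

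Suppose instead that $k\le K/2$. Take a shortest segment from the live threads to $\partial\Phi^*$, and say that it starts on a thread of $c$. Extend it along that thread to $p_c$, and through the collar to $\partial\Phi$. This is a single $\{c\}$-free slit with $O(1)$ segments. Label it by $S=\{c\}$.

In both cases, delete a thin polygonal neighborhood of everything drawn, and give each new side the label of the segment next to it. There are finitely many threads and all are closed. So, if the neighborhood is thin enough, it misses the tails, the new sides are free for their labels, and every deleted point of $\mathcal P$ is covered by $S$. The remaining polygons are therefore pieces.

The private points of $S$ have been deleted, which gives property 1. Every center in a label was already in a label of $\Phi$ or belongs to $S$, which gives property 2. In the first case, each new piece has at most $3k/4+O(L^{3/2})<k$ sides, provided $K$ is a large multiple of $L^{3/2}$. In the second case, the new piece has $k+O(1)\le K$ sides and has lost a private point. □

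Let $\mathcal F$ consist of all sets obtained by taking the points of $\mathcal P$ in a union of at most $K$ triangles and removing those covered by at most $2K$ input disks. Halfplanes cut out $O(m^2)$ subsets of $\mathcal P$, so $\mathcal F$ can be listed in $N^{O(K)}$ time. It contains $X_\Phi$ for every piece with at most $K$ sides.

The algorithm starts with $\mathrm{val}(\emptyset)=0$ and all other values infinite. It performs $(n+1)K$ rounds of the updates
$$\mathrm{val}(X)\leftarrow\min\{\mathrm{val}(X),\ w(S)+\mathrm{val}(X_1)+\mathrm{val}(X_2)\},$$
over all $X,X_1,X_2\in\mathcal F$ and all sets $S$ of at most $K$ disks covering $X\setminus(X_1\cup X_2)$. With each finite value, it stores a cover of at most that weight.

Use induction on the pair consisting of $|C_\Phi|$ and the number of sides, in lexicographic order. Lemma 12 shows that finally $\mathrm{val}(X_\Phi)\le w(C_\Phi)$ for every piece with at most $K$ sides. The square $Q$ with empty labels is a piece, with $X_Q=\mathcal P$ and $C_Q=C$. So the cover stored for $\mathcal P$ is optimal, and the upper bound follows.

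**Theorem 13** *Minimum weight congruent disk cover on instances of extent $L$ can be solved exactly in $N^{O(L^{3/2})}$ time, up to a factor polynomial in the bit length of the input.*

Theorem 13 can be combined with the shifting strategy of Hochbaum and Maass (1985). Among the $L$ diagonal unit shifts of a grid of side $L$, each unit disk meets a grid line in only $O(1)$ shifts, and it is then paid for at most four times. Taking $L=\Theta(1/\epsilon)$ gives a $(1+\epsilon)$-approximation for weighted congruent disks of arbitrary extent in $N^{O(\epsilon^{-3/2})}$ time.

## 5 Conclusion

For congruent disks, the exponent $O(r^2L^2)$ in the exact local step of Liao and Hu can be replaced by $O(L^{3/2})$. Under ETH, no exponent independent of $r$ can be $o(L^{3/2}/\log^2L)$. For incongruent disks, ETH excludes every exponent that depends on $L$ alone. These lower bounds concern exact solution with $r$ as part of the input. They do not apply to a fixed $r$, or to approximation schemes that avoid solving neighborhoods exactly. Whether the factor $\log^2L$ can be removed remains open.
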